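# Approximating Conductance in All Submodular Hypergraphs via Fractional Base Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-Flow Diffusion and its thresholded variant accept arbitrary submodular cut-costs, but their guarantees lose a square root in the conductance and require seeds that overlap the target. We give a multiplicative approximation in the same general model, assuming no symmetry, monotone structure or seeds. For a hypergraph with $n$ vertices and hyperedges of size at most $r$, given by value oracles, we approximate the minimum conductance within $O(\sqrt{r+\log n}\,\log r)$ in polynomial time. More generally, time $2^{\ell}\cdot\mathrm{poly}$ gives ratio $O(\sqrt{r/\ell}\,\log r\,\sqrt{\log n})$ for every $\ell\le r$, and this trade-off is optimal up to logarithmic factors. The main tool is an exchange theorem for all submodular functions: any two points of a base polytope are joined by a transport plan that crosses each set by at most $O(\log r)$ times their combined slack on that set. Reed–Muller matroids show that a factor $\Omega(\sqrt{\log r})$ is necessary. The exchange theorem also gives a multicommodity max-flow min-cut theorem for all submodular hypergraphs.

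## 1 Introduction

Group interactions, such as food-web or trade motifs, are naturally recorded as hyperedges. Their members often play different roles, so the cost of splitting a hyperedge may depend on which members fall inside the cluster. Submodular cut-costs express this dependence (Li and Milenkovic, 2018; Yoshida, 2019). Hyper-Flow Diffusion (HFD) clusters under arbitrary costs of this kind (Fountoulakis et al., 2021), and Chaitanya et al. (2026) make its iterations local. Given seeds $S$ and a target $C$, both analyses bound the output by a multiple of $\sqrt{\Phi(C)}\cdot\mathrm{vol}(C)/\mathrm{vol}(S\cap C)$. This gives no bounded approximation ratio.

How well can conductance be approximated in this model? Graphs admit ratio $O(\sqrt{\log n})$ (Arora et al., 2009), and so do the special *polymatroidal* cut-costs (Chen et al., 2023). Veldt (2023) lists general submodular costs as an open direction. For these, the best bounds we know of are $O(\sqrt{n/\log n})$ (Svitkina and Fleischer, 2011) and $O(r^2\sqrt{\log n})$. The latter replaces each hyperedge by a directed graph on its vertices, a step whose loss of $r^2/4$ is tight (Devanur et al., 2013). We avoid this loss by letting the graph depend on the flow it must carry.

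1. **An exchange theorem for base polytopes.** Any two bases of any submodular function admit a fractional simultaneous exchange with loss $O(\log r)$ (Theorem 1).

2. **Approximation for all submodular hypergraphs.** We obtain ratio $O(\sqrt{r+\log n}\,\log r)$ in polynomial time from value oracles, and $O(\log r\sqrt{\log n})$ from explicit tables. Directed costs and seed constraints are allowed (Theorem 2, Corollary 1).

3. **A max-flow min-cut theorem.** For arbitrary undirected demands, a concurrent flow certifies the sparsest cut up to a factor $O(\log r\log n)$ (Corollary 2).

4. **Lower bounds.** The trade-off between time and ratio is optimal up to logarithmic factors. The exchange loss cannot be constant, and its one-sided analogue is linear in $r$ (Section 4).

**Related Work.** Appendix A discusses earlier results and the origins of the ideas used here.

## 2 Preliminaries

**Submodular hypergraphs.** Let $\mathcal H=(\mathcal V,\mathcal E,\{(w_e,\vartheta_e)\})$ have $n$ vertices and rank $r=\max_e|e|\ge2$. Each hyperedge has a weight $\vartheta_e>0$ and a submodular cut-cost $w_e:2^e\to\mathbb R_{\ge0}$ with $w_e(\emptyset)=w_e(e)=0$. We do not assume $w_e(S)=w_e(e\setminus S)$.

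**Degrees, volume, and conductance.** Put $d_v=\sum_{e\ni v}\vartheta_e$ and $\mathrm{vol}(S)=\sum_{v\in S}d_v$. For $\emptyset\ne S\subsetneq\mathcal V$, let
$$\mathrm{vol}(\partial S)=\sum_e\vartheta_ew_e(S\cap e),\qquad \Phi(S)=\frac{\mathrm{vol}(\partial S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(\mathcal V\setminus S)\}}.$$

**Lovász extensions.** Write $\beta(S)=\sum_{u\in S}\beta_u$. A submodular $w:2^U\to\mathbb R$ with $w(\emptyset)=0$ has base polytope and Lovász extension
$$B(w)=\{\beta:\beta(S)\le w(S)\ \forall S,\ \beta(U)=w(U)\},\qquad f(y)=\max_{\beta\in B(w)}\langle\beta,y\rangle.$$
If $w(U)=0$, then
$$f(y)=\int_{\mathbb R}w(\{u:y_u\ge h\})\,dh.\tag{1}$$
For $w_e$ we write $B_e$ and $f_e$.

**Graphs and transport plans.** A graph $G$ on $U$ assigns weights $G_{uv}\ge0$ to unordered pairs. Its cut function is $\mathrm{cut}_G$ and its Laplacian is $\mathcal L_G$. For a pseudometric $m$, let $\langle G,m\rangle=\sum_{\{u,v\}}G_{uv}m(u,v)$. A vector $g$ is *$m$-Lipschitz* if $|g_u-g_v|\le m(u,v)$ for all pairs. The pseudometric has *negative type* if $\sqrt m$ is Euclidean. An example is $\delta_S(u,v)=|\mathbf 1_S(u)-\mathbf 1_S(v)|$.

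If $z(U)=0$, a *plan for $z$* is a bipartite graph between $\{z>0\}$ and $\{z<0\}$ in which each $u$ has weighted degree $|z_u|$. Kantorovich–Rubinstein duality states that
$$\min_{G\text{ a plan for }z}\langle G,m\rangle=\max_{g\ m\text{-Lipschitz}}\langle z,g\rangle.\tag{2}$$

**Sparsity.** For a nonzero demand graph $D$ on $\mathcal V$, let $\Psi_D(S)=\mathrm{vol}(\partial S)/\mathrm{cut}_D(S)$. Let $\Psi_D^\star$ be its minimum over sets with $\mathrm{cut}_D(S)>0$. *Product demands* have the form $D_{uv}=\mu_u\mu_v$.

**Computational model.** Each $w_e$ is accessed through a value oracle. After scaling, all weights, costs and demands are integers of at most $b$ bits. We write $\mathrm{poly}$ for a polynomial in $n$, $|\mathcal E|$ and $b$.

## 3 The Exchange Relaxation

**From flows to plans.** A flow through a hyperedge is a point of $B_e$. It records how much enters or leaves at each vertex, but it does not pair entrances with exits. Metric methods need such a pairing, and the pairing must respect every cut of the hyperedge. Set $\alpha_r=14\lceil96\ln r\rceil$.

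**Theorem 1 (Fractional base exchange).** *Let $w$ be any submodular function on a set $U$ of $r\ge2$ elements, with $w(\emptyset)=0$. For all $\beta,\beta'\in B(w)$ there is a plan $G$ for $\beta-\beta'$ such that*
$$\mathrm{cut}_G(S)\le\alpha_r\,\bigl(2w(S)-\beta(S)-\beta'(S)\bigr)\qquad\text{for every }S\subseteq U.\tag{3}$$

*Proof.* Deferred to Appendices B.1 and B.2. ∎

**Interpretation.** A matroid is *strongly base orderable* if any two bases can be matched so that swapping any subset of matched pairs gives a basis. Such a matching satisfies (3) with constant $1$. Many matroids lack this property (Schrijver, 2003), but Theorem 1 gives a fractional version of it for every submodular function.

The proof perturbs the Lovász extension along the cuts of a dual solution. The Hessian of the smoothed extension is a graph Laplacian. One heavy-tailed choice of noise lets us charge that graph to the slack of the cuts at all distance scales at once.

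**Testing cuts with a value oracle.** Checking that $\beta+\mathrm{cut}_G\le w_e$ is itself a sparsest cut problem. We replace it by membership tests in $B_e$. Fix an integer $1\le\ell\le r$ and put $\kappa=\sqrt{3\lceil r/\ell\rceil}$.

**Lemma 1 (Test vectors).** *For each $e$ one can construct, in time $2^\ell\,\mathrm{poly}$, a family $\mathcal X_e\subseteq\{\pm1\}^e$ such that $\max_{x\in\mathcal X_e}\langle x,a\rangle\ge\|a\|_1/\kappa$ for all $a\in\mathbb R^e$.*

Define
$$K_e=\bigl\{(\beta,G):\ G\text{ is a graph on }e,\ \ \beta+\tfrac12\mathcal L_Gx\in B_e\ \ \forall x\in\mathcal X_e\bigr\}.$$

**Lemma 2 (Approximate domination).**

*(a) If $\beta(e)=0$ and $\beta(S)+\mathrm{cut}_G(S)\le w_e(S)$ for all $S\subseteq e$, then $(\beta,G)\in K_e$.*

*(b) If $(\beta,G)\in K_e$, then $\beta(S)+\mathrm{cut}_G(S)/\kappa\le w_e(S)$ for all $S\subseteq e$.*

*(c) Linear functions can be maximized over $K_e$ in time $2^\ell\,\mathrm{poly}$.*

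*Proof.* Both lemmas are proved in Appendix B.3. ∎

**The relaxation.** For a potential $\pi\in\mathbb R^{\mathcal V}$ and a pseudometric $m$ on $\mathcal V$, let
$$\omega_e(\pi,m)=\max_{(\beta,G)\in K_e}\ \langle\beta,\pi\rangle+\tfrac1\kappa\langle G,m\rangle .$$
This function is convex and positively homogeneous. Our convex program is
$$\min\ \sum_e\vartheta_e\,\omega_e(\pi,m)\quad\text{s.t. } m\text{ is a pseudometric of negative type},\ \ \langle D,m\rangle=1.\tag{4}$$

**Lemma 3 (Lipschitz perturbations are cheap).** *Let $\varepsilon=1/(\alpha_r\kappa)$.*

*(a) For every $C\subseteq\mathcal V$, we have $\omega_e(\mathbf 1_C,\delta_C)\le w_e(C\cap e)$.*

*(b) For every $m$-Lipschitz $g$, we have $f_e(\pi+\varepsilon g)+f_e(\pi-\varepsilon g)\le2\,\omega_e(\pi,m)$.*

*Proof.* Deferred to Appendix B.4. ∎

**Interpretation.** For a directed cost, $f_e(g)$ alone cannot be controlled, because $g$ may decrease along an arc of huge capacity. The potential $\pi$ absorbs this asymmetry. Trying both signs of $g$ ensures that $\pi$ cannot cancel the separation that $g$ provides.

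> **Algorithm 1: Exchange relaxation with a two-sided sweep**
>
> **Input:** hypergraph $\mathcal H$, demands $D$, parameter $\ell$.
>
> 1. Solve (4) approximately to obtain $(\pi,m)$.
> 2. Compute an $m$-Lipschitz vector $g$ using Fact 1 below.
> 3. Set $y^\pm=\pi\pm\varepsilon g$.
> 4. Among the sets $\{v:y^\pm_v\ge h\}$ that separate positive demand, return one minimizing $\Psi_D$.

### 3.1 Sweep-Cut Guarantees

The rounding uses two published line embeddings.

**Fact 1.** *Given a pseudometric $m$ on $n$ points and demands $D$, a randomized polynomial-time algorithm finds, with high probability, an $m$-Lipschitz $g$ with*
$$\sum_{\{u,v\}}D_{uv}|g_u-g_v|\ge\langle D,m\rangle/\Lambda .$$
*In general $\Lambda=O(\log n)$ (Bourgain, 1985; Linial et al., 1995). For $m$ of negative type and product demands, $\Lambda=O(\sqrt{\log n})$ (Arora et al., 2009; in this form, Feige et al., 2008).*

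**Theorem 2 (Approximation).** *For every submodular hypergraph and every $1\le\ell\le r$, Algorithm 1 runs in time $2^\ell\,\mathrm{poly}$. With high probability it returns $\hat S$ satisfying*
$$\Psi_D(\hat S)\le O\bigl(\sqrt{r/\ell}\cdot\log r\cdot\Lambda\bigr)\,\Psi_D^\star,$$
*where $\Lambda=O(\sqrt{\log n})$ for product demands and $\Lambda=O(\log n)$ otherwise.*

**Corollary 1 (Conductance).** *The minimum conductance of a submodular hypergraph can be approximated by a randomized algorithm*

*(i) within $O(\sqrt{r+\log n}\,\log r)$ in polynomial time;*

*(ii) within $O(\log r\sqrt{\log n})$ in time $2^r\,\mathrm{poly}$, which is polynomial when the cut-costs are given as tables.*

*Both ratios also hold when the minimum is restricted to sets that contain a given seed set and avoid a given excluded set.*

*Proof.* Theorem 2 and Corollary 1 are proved in Appendix B.5. ∎

**Concurrent flows.** A *flow of throughput $\tau$* in $\mathcal H$ consists of pairs $(\beta_e,G_e)$ with three properties:

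- each pair satisfies the hypothesis of Lemma 2(a);
- the vectors $\beta_e$ form a circulation, meaning $\sum_e\vartheta_e\beta_e=0$;
- the demands $\tau D$ can be routed concurrently in the undirected graph $\sum_e\vartheta_eG_e$.

Let $\tau^\star$ be the largest throughput.

**Corollary 2 (Max-flow min-cut).** *For every submodular hypergraph and every demand graph,*
$$\tau^\star\le\Psi_D^\star\le O(\log r\log n)\,\tau^\star.$$

*Proof.* Deferred to Appendix B.6. ∎

**Summary of guarantees.** The ratio in Theorem 2 is a product of three losses. The factor $\Lambda$ is already present for graphs. The factor $\log r$ turns hyperedge flows into plans. The factor $\sqrt{r/\ell}$ pays for seeing only part of each cut-cost. We next ask how much of the last two is necessary.

## 4 Lower Bounds

**Oracle access.** The first bound is the construction of Svitkina and Fleischer (2011), with the number of queries left as a parameter.

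**Proposition 1.** *Let $4\mid r$ and $\log_2 r\le\ell\le r$. Any randomized algorithm making $2^\ell r^{O(1)}$ value queries has, on some hypergraph with $n=r$, conductance ratio $\Omega(\sqrt{r/\ell})$ with probability at least $3/4$.*

Theorem 2 matches this bound to within $O(\log^{3/2}r)$ throughout this range of $\ell$. In particular, the exponent $1/2$ of $r$ in Corollary 1(i) is optimal.

**The exchange constant.** Theorem 1 has no rank-independent version.

**Proposition 2.** *For $h\ge1$ and $r=2^{2h+1}$, some binary matroid on $r$ elements has two bases for which (3) fails for every plan if $\alpha_r$ is replaced by a number smaller than $\frac12\sqrt{\pi h}$.*

**Why two slacks are needed.** For directed costs it is natural to try charging the arcs that leave $S$ to a single slack. This loses a linear factor.

**Proposition 3.** *For every even $r\ge4$ there is a matroid on $r$ elements, with rank function $w$ and bases $\beta,\beta'$, having the following property. If a plan for $\beta-\beta'$, oriented from its positive to its negative side, sends at most $a\,(w(S)-\beta'(S))$ out of every set $S$, then $a\ge r/8$.*

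*Proof.* The three propositions are proved in Appendix C. ∎

**Conclusion.** Metric and flow methods apply to every submodular hypergraph, at a cost logarithmic in the rank. The polynomial dependence on the rank comes from oracle access alone, and in polynomial time it is $\widetilde\Theta(\sqrt r)$.

**Limitations.** Algorithm 1 is global and uses the ellipsoid method, so it does not replace diffusion when local running time is the goal. We report no experiments. We have not determined the optimal exchange constant, which lies between $\Omega(\sqrt{\log r})$ and $O(\log r)$.

# Appendix

## A Related Work

**Spectral and diffusion methods.** The guarantees of Li and Milenkovic (2018), Yoshida (2019), Fountoulakis et al. (2021) and Chaitanya et al. (2026) scale with the square root of the optimal or target conductance. Ours scale linearly with it.

**Metric and flow methods.** The closest earlier work is Chen et al. (2023). They treat costs $\min\{F^-(S),F^+(e\setminus S)\}$ with $F^\pm$ monotone submodular, building on the polymatroidal flows of Chekuri et al. (2015). They suggest that metric relaxations need monotone structure of this kind. Lemma 3 shows that submodularity suffices, up to a factor $O(\log r)$ and the cost of oracle access.

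Our potential $\pi$ plays the role of the directed term in the semimetrics of Agarwal et al. (2005). The circulation in Corollary 2 is analogous to the Eulerian reweighting of Lau et al. (2023). OpenAI (2026) reports that the factor $\sqrt{\log n}$ is nearly tight for the semidefinite relaxation on graphs.

**Value-oracle algorithms.** Svitkina and Fleischer (2011) determine the ratio $\Theta(\sqrt{n/\log n})$ for a single submodular function. Abboud and Schwartz (2026) bound it in terms of the number of vertices of positive weight. Neither result exploits a decomposition into hyperedges. Our tests $\mathcal L_Gx$ are a derandomized form of the Svitkina–Fleischer random weights.

**Ideas used in the exchange proof.** Razborov (1992) bounded a submodular measure on all Boolean combinations of a few cheap sets, which suggested that a Lipschitz version might hold. The sign pattern of the Hessian is the basis of Gaussian comparison in the supermodular order (Müller and Scarsini, 2000). Bounding the Hessian of a perturbed maximum by a hazard rate appears in online learning (Abernethy et al., 2015). Step 3 below uses the directed-graph upper bound of Devanur et al. (2013).

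## B Theoretical Proofs

### B.1 Proof of Theorem 1: Reduction to a dual inequality

**Auxiliary Lemma 1.** *Let $w$ be submodular on $U$, with $|U|=r\ge2$ and $w(\emptyset)=w(U)=0$. Suppose that $\rho,-\rho\in B(w)$. For weights $\lambda_S\ge0$, put*
$$m=\sum_S\lambda_S\delta_S,\qquad W=\sum_S\lambda_Sw(S),\qquad L=\lceil96\ln r\rceil .$$
*Then $\langle\rho,g\rangle\le14LW$ for every $m$-Lipschitz $g$.*

We first deduce Theorem 1. Put $\bar\beta=(\beta+\beta')/2$, $\rho=(\beta-\beta')/2$ and $\tilde w(S)=w(S)-\bar\beta(S)$. Then $\tilde w$ is submodular, it vanishes on $\emptyset$ and $U$, and $\pm\rho\in B(\tilde w)$.

Let $\lambda$ be any probability distribution on subsets of $U$. By (2) and Auxiliary Lemma 1,
$$\min_{G\text{ a plan for }2\rho}\ \sum_S\lambda_S\,\mathrm{cut}_G(S)=\max_{g\ m\text{-Lipschitz}}\langle2\rho,g\rangle\le2\alpha_r\sum_S\lambda_S\tilde w(S).$$
Plans and distributions both form compact convex sets. The minimax theorem therefore gives a single plan with $\mathrm{cut}_G(S)\le2\alpha_r\tilde w(S)$ for all $S$. This is (3). ∎

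### B.2 Proof of Auxiliary Lemma 1

Let $f$ be the Lovász extension of $w$. Since $\pm\rho\in B(w)$, we have $w\ge0$ and $f(y)\ge|\langle\rho,y\rangle|$.

**Step 1: Few sets, each of small weight.** Minimize $\sum_S\lambda'_Sw(S)$ over $\lambda'\ge0$ subject to $\sum_S\lambda'_S\delta_S=m$. This linear program is feasible and bounded, and has $\binom r2$ equality constraints. It thus has an optimal solution with at most $r^2/2$ nonzero entries. Replacing $\lambda$ by that solution does not increase $W$. If the solution is zero, then $g$ is constant and $\langle\rho,g\rangle=0$.

Otherwise, split each set into $L$ copies of equal weight. We obtain sets $S_1,\dots,S_N$ with weights $\lambda_i>0$ and the same $m$ and $W$, where $N\le Lr^2/2$. Let $I_{uv}$ be the set of indices $i$ for which $S_i$ separates $u$ and $v$. Then
$$\sum_{i\in I_{uv}}\lambda_i=m(u,v),\qquad\lambda_i\le m(u,v)/L\quad\text{for }i\in I_{uv}.\tag{5}$$

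**Step 2: The perturbation.** Let $E_1,\dots,E_N$ be independent exponential variables of mean one, and put $\xi_i=1/(E_i+1/N)$. On $(0,N]$, each $\xi_i$ has distribution function $P(t)=e^{1/N-1/t}$. Its density $p$ satisfies
$$t^2p(t)=P(t).\tag{6}$$
Splitting the expectation at $E_i=1$ gives $\mathbb E\xi_i\le\ln(1+N)+1\le L$. Define
$$Z=\sum_i\lambda_i(L+\xi_i)\mathbf 1_{S_i},\qquad R=\sum_i\lambda_i(L+\xi_i)w(S_i),\qquad Y_{uv}=\sum_{i\in I_{uv}}\lambda_i^2\xi_i^2 .$$
Sublinearity gives $f(Z)\le R$, and we have $\mathbb ER\le2LW$.

Let $\mathcal A$ be the event that $Y_{uv}\ge m(u,v)^2/(4L)$ for all pairs. We claim that
$$\Pr[\mathcal A^c]\le\tfrac12r^{-4}.\tag{7}$$
Fix a pair with $m(u,v)>0$. For $i\in I_{uv}$ put $a_i=L\lambda_i/m(u,v)$. By (5), $a_i\le1$ and $\sum_ia_i=L$. Moreover,
$$\Pr[\lambda_i\xi_i\ge m(u,v)/L]=\Pr[E_i\le a_i-1/N]\ge(1-e^{-1})(a_i-1/N).$$
These events are independent, and the expected number that occur is at least $(1-e^{-1})(L-1)\ge L/2$. By the Chernoff bound, at least $L/4$ occur, except with probability $e^{-L/16}\le r^{-6}$. When they do, $Y_{uv}\ge m(u,v)^2/(4L)$. A union bound over pairs proves (7).

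**Step 3: A crude bound for every outcome.** We claim that
$$f(Z\pm g)\le Lr^4W.\tag{8}$$
For each ordered pair $u\ne v$, let $A_{uv}$ minimize $w$ among sets that contain $u$ and omit $v$. Put $c_{uv}=w(A_{uv})$. A nonempty proper set $T$ equals $\bigcup_{u\in T}\bigcap_{v\notin T}A_{uv}$. A nonnegative submodular function is subadditive under both unions and intersections, so $w(T)\le\sum_{u\in T,v\notin T}c_{uv}$. By (1),
$$f(y)\le\sum_{u\ne v}c_{uv}(y_u-y_v)_+ .$$

Take $y=Z\pm g$. Split $I_{uv}$ into $I^+$, where $u\in S_i$, and $I^-$, where $v\in S_i$. Since $g$ is $m$-Lipschitz,
$$y_u-y_v\le\sum_{i\in I^+}\lambda_i(L+\xi_i+1)-\sum_{i\in I^-}\lambda_i(L+\xi_i-1)\le(L+N+1)\sum_{i\in I^+}\lambda_i .$$
For $i\in I^+$ we have $c_{uv}\le w(S_i)$. Each ordered pair therefore contributes at most $(L+N+1)W\le Lr^2W$, which proves (8).

**Step 4: The Hessian is a Laplacian.** Let $\gamma$ be a standard Gaussian vector and let $\sigma>0$. Put $F(y)=\mathbb E_\gamma f(y+\sigma\gamma)$ and $\eta=F(0)$. Then $F$ is smooth and convex, with
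$$\nabla F\in B(w),\qquad 0\le f\le F\le f+\eta,$$
and $\eta\to0$ as $\sigma\to0$.

By (1), $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ and $f(y+t\mathbf 1)=f(y)$. Both properties pass to $F$. Hence $\nabla^2F$ has nonpositive off-diagonal entries and zero row sums. In other words, $\nabla^2F(y)=\mathcal L_H$ for a graph $H=H(y)$.

Put $\varphi(s)=F(Z+sg)$ and $\psi(s)=\mathbb E\varphi(s)$. Write $y=Z+sg$. On $\mathcal A$,
$$\varphi''(s)=\sum_{\{u,v\}}H_{uv}(g_u-g_v)^2\le4L\sum_{\{u,v\}}H_{uv}Y_{uv}=4L\sum_i\lambda_i^2\xi_i^2\,\mathrm{cut}_H(S_i).\tag{9}$$

**Step 5: Charging the Hessian to slack.** Let $q_i=w(S_i)-\langle\nabla F(y),\mathbf 1_{S_i}\rangle$. This is nonnegative because $\nabla F\in B(w)$. Fix $s$ and all $\xi_j$ with $j\ne i$, and view $q_i$ as a function of $t=\xi_i$. Then $q_i'(t)=-\lambda_i\,\mathrm{cut}_H(S_i)$. By (6) and integration by parts,
$$\mathbb E_{\xi_i}\bigl[\lambda_i\xi_i^2\,\mathrm{cut}_H(S_i)\bigr]=-\int_0^NP(t)\,q_i'(t)\,dt=-q_i(N)+\mathbb E_{\xi_i}q_i\le\mathbb E_{\xi_i}q_i.\tag{10}$$

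Convexity gives $\langle\nabla F(y),y\rangle\ge F(y)-F(0)\ge-\eta$. Therefore
$$L\sum_i\lambda_iq_i\le\sum_i\lambda_i(L+\xi_i)q_i=R-\langle\nabla F(y),y-sg\rangle\le R+\eta+s\varphi'(s).\tag{11}$$
The last expression in (9) is nonnegative for every outcome. Combining (9), (10) and (11) thus gives
$$\mathbb E[\mathbf 1_{\mathcal A}\,\varphi''(s)]\le8LW+4\eta+4s\,\psi'(s).\tag{12}$$

**Step 6: Absorption.** Let $J=\psi'(\frac12)-\psi'(-\frac12)$, which is finite because $\nabla F$ is bounded. Since $\psi'$ is nondecreasing,
$$\int_{-1/2}^{1/2}s\,\psi'(s)\,ds=\int_0^{1/2}s\,\bigl(\psi'(s)-\psi'(-s)\bigr)\,ds\le J/8 .$$
By (12), the event $\mathcal A$ contributes at most $8LW+4\eta+J/2$ to $J=\mathbb E\int_{-1/2}^{1/2}\varphi''(s)\,ds$.

For the complementary event, convexity, $\varphi\ge0$ and (8) give
$$\varphi'(\tfrac12)-\varphi'(-\tfrac12)\le2\varphi(1)+2\varphi(-1)\le4(Lr^4W+\eta).$$
By (7), $\mathcal A^c$ contributes at most $2LW+\eta$. Adding the two contributions and rearranging yields $J\le20LW+10\eta$.

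Finally, for every outcome,
$$\varphi(\tfrac12)+\varphi(-\tfrac12)\ge\langle\rho,Z+g/2\rangle+\langle-\rho,Z-g/2\rangle=\langle\rho,g\rangle .$$
Take expectations, and use convexity together with $\psi(0)\le2LW+\eta$:
$$\langle\rho,g\rangle\le\psi(\tfrac12)+\psi(-\tfrac12)\le2\psi(0)+J/2\le14LW+7\eta .$$
Letting $\sigma\to0$ finishes the proof. ∎

### B.3 Proofs of Lemmas 1 and 2

*Lemma 1.* Split $e$ into at most $\ell$ blocks of size at most $\lceil r/\ell\rceil$. Take a 4-wise independent family of unbiased sign vectors of size $r^{O(1)}$ (Alon et al., 1986). Let $\mathcal X_e$ consist of these vectors with every possible subset of blocks negated.

For a block $I$ and a random $x$ from the 4-wise independent family, let $X_I=\sum_{u\in I}x_ua_u$. Then $\mathbb EX_I^2=\|a_I\|_2^2$ and $\mathbb EX_I^4\le3\|a_I\|_2^4$. Hölder's inequality gives
$$\mathbb E|X_I|\ge\|a_I\|_2/\sqrt3\ge\|a_I\|_1/\kappa.$$
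So some $x$ has $\sum_I|X_I|\ge\|a\|_1/\kappa$. Negating the blocks with $X_I<0$ gives the required vector. ∎

*Lemma 2.* For every sign vector $x$ and every $S\subseteq e$,
$$\bigl(\tfrac12\mathcal L_Gx\bigr)(S)=\tfrac12\langle x,\mathcal L_G\mathbf 1_S\rangle,\qquad\|\mathcal L_G\mathbf 1_S\|_1=2\,\mathrm{cut}_G(S).$$
The first quantity is thus at most $\mathrm{cut}_G(S)$, and it is zero for $S=e$. This proves (a). By Lemma 1, it is at least $\mathrm{cut}_G(S)/\kappa$ for some $x\in\mathcal X_e$. This proves (b).

Part (b) shows that $\beta\in B_e$ and bounds the degrees of $G$, so $K_e$ is a polytope. Each of its defining inequalities has polynomial bit length. To separate over $K_e$, check $G\ge0$ and $\beta(e)=0$, and minimize the submodular function $w_e-\beta-\frac12\mathcal L_Gx$ for each $x\in\mathcal X_e$. Part (c) follows from polynomial-time submodular minimization and the equivalence of separation and optimization (Grötschel et al., 1988). ∎

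### B.4 Proof of Lemma 3

Part (a) is Lemma 2(b) with $S=C\cap e$.

For (b), let $\beta,\beta'\in B_e$ attain $f_e(\pi+\varepsilon g)$ and $f_e(\pi-\varepsilon g)$, respectively. Let $G$ be the plan from Theorem 1, and put $\bar\beta=(\beta+\beta')/2$. By (3) and Lemma 2(a), $(\bar\beta,G/(2\alpha_r))\in K_e$. By (2), $\langle\beta-\beta',g\rangle\le\langle G,m\rangle$. Hence
$$\begin{aligned}f_e(\pi+\varepsilon g)+f_e(\pi-\varepsilon g)&=2\langle\bar\beta,\pi\rangle+\varepsilon\langle\beta-\beta',g\rangle\\&\le2\Bigl(\langle\bar\beta,\pi\rangle+\frac1\kappa\Bigl\langle\frac G{2\alpha_r},m\Bigr\rangle\Bigr)\le2\,\omega_e(\pi,m).\qquad∎\end{aligned}$$

### B.5 Proofs of Theorem 2 and Corollary 1

**Rounding.** Let $\pi$ be any potential and $m$ any pseudometric with $\langle D,m\rangle=1$. Put $\nu=\sum_e\vartheta_e\omega_e(\pi,m)$. Take $g$ from Fact 1 and write $S_h^\pm=\{v:y_v^\pm\ge h\}$. By (1) and Lemma 3(b),
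$$\sum_\pm\int\mathrm{vol}(\partial S_h^\pm)\,dh=\sum_e\vartheta_e\bigl(f_e(y^+)+f_e(y^-)\bigr)\le2\nu .$$
Since $|a+c|+|a-c|\ge2|c|$,
$$\sum_\pm\int\mathrm{cut}_D(S_h^\pm)\,dh=\sum_\pm\sum_{\{u,v\}}D_{uv}|y_u^\pm-y_v^\pm|\ge2\varepsilon/\Lambda .$$
All boundary volumes are nonnegative. So some sweep set separates positive demand and satisfies
$$\Psi_D(\hat S)\le\Gamma\nu,\qquad\text{where }\Gamma=\alpha_r\kappa\Lambda.\tag{13}$$

**Solving the program.** Let $C$ attain $\Psi_D^\star$. By Lemma 3(a), the point $(\mathbf 1_C,\delta_C)/\mathrm{cut}_D(C)$ is feasible for (4) with value at most $\Psi_D^\star$. Its entries lie in $[0,1]$, so we may restrict all variables to $[0,2]$.

Let $\Delta$ be the total demand. Within the hyperplane $\langle D,m\rangle=1$, the feasible region contains a ball of radius $2^{-\mathrm{poly}}$ around the point with $\pi=\mathbf 1$ and all distances $1/\Delta$. The region has a polynomial-time separation oracle. Lemma 2(c) supplies values and subgradients of the objective. The ellipsoid method therefore finds, in time $2^\ell\,\mathrm{poly}$, a feasible point with $\nu\le\Psi_D^\star+1/(2\Gamma\Delta)$.

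Every positive value of $\Psi_D$ is at least $1/\Delta$. Thus (13) gives $\Psi_D(\hat S)=0$ if $\Psi_D^\star=0$, and $\Psi_D(\hat S)\le(\Gamma+1)\Psi_D^\star$ otherwise. This proves Theorem 2.

**Conductance.** For $D_{uv}=d_ud_v$ we have $\Phi(S)\le\mathrm{vol}(\mathcal V)\,\Psi_D(S)\le2\Phi(S)$. Taking $\ell=\min\{r,\lceil\log_2n\rceil\}$ gives polynomial time and $\kappa\sqrt{\log n}=O(\sqrt{r+\log n})$. This proves (i). Taking $\ell=r$ proves (ii).

**Seed constraints.** Keep these demands. Add an arc $v\to s$ for every seed $s$ and every other vertex $v$. Add an arc $t\to v$ for every excluded vertex $t$ and every other vertex $v$. Here an arc $u\to v$ is the rank-two cut-cost $\mathbf 1[u\in S,\ v\notin S]$.

A nonempty proper set cuts one of these arcs exactly when it violates a constraint. Give the arcs an integer weight exceeding $(\Gamma+1)\Delta\cdot|\mathcal E|4^b$, where $|\mathcal E|4^b$ bounds every original boundary volume. If an admissible set exists, the algorithm then returns one, with the same guarantee. ∎

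### B.6 Proof of Corollary 2

For any flow of throughput $\tau$ and any set $S$,
$$\tau\,\mathrm{cut}_D(S)\le\sum_e\vartheta_e\,\mathrm{cut}_{G_e}(S\cap e)\le\sum_e\vartheta_e(w_e-\beta_e)(S\cap e)=\mathrm{vol}(\partial S).$$
Hence $\tau^\star\le\Psi_D^\star$.

For the converse, let $K_e^0$ be the polytope of pairs satisfying the hypothesis of Lemma 2(a). Linear programming duality for concurrent flow gives
$$\tau^\star=\max_{(\beta_e,G_e)\in K_e^0}\ \inf_{\pi,\,m}\ \sum_e\vartheta_e\bigl(\langle\beta_e,\pi\rangle+\langle G_e,m\rangle\bigr).$$
Here $m$ ranges over all pseudometrics with $\langle D,m\rangle=1$. The infimum over $\pi\in\mathbb R^{\mathcal V}$ enforces the circulation constraint.

The objective is bilinear and the sets $K_e^0$ are compact, so the maximum and infimum can be exchanged. The proofs of Lemma 3(b) and (13) apply unchanged with $K_e^0$ in place of $K_e$ and $\kappa=1$. They give $\Psi_D^\star\le\alpha_r\cdot O(\log n)\cdot\tau^\star$. ∎

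## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 1

Suppose the algorithm makes at most $Q$ queries. Put $t=\lceil\frac12\sqrt{r\ln(8(Q+1))}\,\rceil$. We may assume $t\le r/4$, since otherwise $r/\ell=O(1)$ and the claim is trivial.

Take one hyperedge of weight one containing all $r$ vertices, and a uniformly random set $A$ of size $r/2$. Define
$$w_0(S)=\min\{|S|,\tfrac r2\}-\tfrac{|S|}2,$$
$$w_A(S)=\min\bigl\{|S|,\ \tfrac r2,\ \tfrac r4+t+|S\cap A|,\ \tfrac r4+t+|S\setminus A|\bigr\}-\tfrac{|S|}2 .$$
Both functions are nonnegative, symmetric and submodular (Svitkina and Fleischer, 2011, Lemma 3.1).

Since $\min\{|S|,r/2\}\le|S|/2+r/4$, they can differ at $S$ only if $\bigl||S\cap A|-|S|/2\bigr|>t$. By Hoeffding's inequality for sampling without replacement, this has probability at most $2e^{-4t^2/r}\le1/(4(Q+1))$.

Fix the algorithm's random bits and run it on $w_0$. With probability at least $3/4$ over $A$, the functions agree on all its queries and on its output. In that case it returns the same set on $w_A$, and that set has conductance $1/2$. But $\Phi(A)=2t/r$, so the ratio is at least $r/(4t)=\Omega(\sqrt{r/\ell})$. Averaging over the random bits gives a fixed $A$ with the claimed property. ∎

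### C.2 Proof of Proposition 2

Let $U=\mathbb F_2^{2h+1}$. Let $w(S)$ be the dimension of the space of restrictions to $S$ of polynomials of degree at most $h$. This is the rank function of a Reed–Muller matroid, and $w(U)=r/2$.

The Hamming ball $A$ of radius $h$ around $0$ is a basis, because the evaluation matrix of the multilinear monomials on it is unitriangular. Its complement is a translate of $A$, so it is also a basis. Take $\beta=\mathbf 1_A$ and $\beta'=\mathbf 1_{U\setminus A}$. For every hyperplane $S$,
$$2w(S)-\beta(S)-\beta'(S)=2\sum_{i\le h}\binom{2h}i-4^h=\binom{2h}h\le\frac{4^h}{\sqrt{\pi h}} .$$

Every plan for $\beta-\beta'$ has total weight $4^h$. A random nonzero linear functional separates any two distinct points with probability at least $1/2$. So some hyperplane cuts weight at least $4^h/2$, and the constant in (3) must be at least $\frac12\sqrt{\pi h}$. ∎

### C.3 Proof of Proposition 3

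Let $k=r/2$. In $\mathbb R^k$, take the standard basis vectors $a_1,\dots,a_k$ and the vectors $b_i=\mathbf 1-a_i$. The latter also form a basis, since $k\ge2$. Let $w$ be the rank function of these $r$ labelled vectors. Let $\beta$ indicate the $b_i$, and let $\beta'$ indicate the $a_i$.

The set $\{b_i\}\cup\{a_j:j\ne i\}$ has $w-\beta'=0$. So the plan sends nothing from $b_i$ to $a_i$.

For $I\subseteq[k]$, the set $S_I=\{a_i,b_i:i\in I\}$ lies in the span of $\mathbf 1$ and $\{a_i:i\in I\}$. Thus $w(S_I)-\beta'(S_I)\le1$. For a uniformly random $I$, each arc $b_i\to a_j$ with $i\ne j$ leaves $S_I$ with probability $1/4$. The plan has total weight $k$, so $a\ge k/4=r/8$. ∎
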